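# Hashing Embeddings for Bayesian Optimization without an Active Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a low-dimensional random linear embedding can be guaranteed to contain good points of an arbitrary objective. We construct a hashing-based linear map from a polytope of dimension $O(L\log(L/\delta))$ into $[-1,1]^D$ whose image meets any given set of relative volume $e^{-L}$ with probability $1-\delta$. The dimension does not depend on $D$, no active subspace is assumed, and no point has to be clipped. The same bound holds on $\{-1,1\}^D$, where we prove that it is optimal among all affine embeddings up to a doubly logarithmic factor. On the box, dimension $\Omega(L)$ is necessary. Embeddings that map a cube into the search space, as the count-sketch does, require a dimension nearly quadratic in $L$.

## 1. Introduction

Random embeddings are a standard way of scaling Bayesian optimization (BO) to many parameters. To maximize an expensive function $f$ on $\mathcal X=[-1,1]^D$, one draws a linear map $S'$ and optimizes $f(S'y)$ over a domain $\mathcal Y$ of small dimension $d$. Here the prime denotes transposition. The usual justification is that $f$ varies only along a low-dimensional active subspace. However, Munteanu et al. (2019) found that their hashing-based method HeSBO also performs well on the Styblinski-Tang function and on a neural network task, for which no such subspace is given. This raises the question of what an embedding can guarantee when nothing is assumed about $f$.

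A natural benchmark is the volume of the set of good points. If they occupy a fraction $e^{-L}$ of $\mathcal X$, then random search needs about $e^L$ evaluations. We ask how large $d$ must be, in terms of $L$ alone, for a random linear embedding to contain one of these points. The contributions are:

1. A linear embedding of dimension $O(L\log(L/\delta))$ that stays inside $\mathcal X$ and succeeds with probability $1-\delta$, for every $D$ and every set of good points. It also applies to the binary space $\{-1,1\}^D$.

2. A lower bound of $\Omega(L\log(L/\delta)/\log\log(L/\delta))$ for all affine embeddings of the binary space. In particular, the optimal dimension there is not linear in $L$. For the box we show $\Omega(L)$.

3. A proof that the shape of $\mathcal Y$ matters. If $\mathcal Y$ is a cube that is mapped into $\mathcal X$, then the optimal dimension is $\Theta(L^2)$ on the binary space, where the count-sketch attains it. On the box it is at least $\Omega(L^2/\log^2L)$.

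**Related Work.** Wang et al. (2016) introduced Gaussian embeddings to BO. Munteanu et al. (2019) replaced them by the count-sketch (Charikar et al., 2004), which respects the box. Letham et al. (2020) computed the probability that this embedding contains an optimum when the active subspace is axis-aligned, and they proposed searching over a polytope. Papenmeier et al. (2022) optimized that probability over matrices with one non-zero entry per column, and later treated binary and mixed spaces (Papenmeier et al., 2023). Cartis et al. (2020) analyzed Gaussian embeddings under box constraints. Cartis et al. (2021) removed the active subspace, and theirs is the closest result for general objectives. Their bound on the success probability uses a ball of near-optimal points and decays exponentially in $D$ when $d$ is fixed.

Intersections of arbitrary sets with random subspaces have been studied on the sphere (Klartag & Regev, 2011; Ibiapina et al., 2026), where rotation invariance is available. On the binary cube, Amireddy et al. (2024) showed by a second moment argument that hashed subcubes sample arbitrary sets. Our Lemma 3 is a variant of their result and gives the quadratic bound. We know of no earlier subquadratic bound on the binary cube, and of no earlier bound independent of $D$ on the box.

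Redrawing the hash function inside a bucket is an idea from perfect hashing (Fredman et al., 1984; Esposito et al., 2020). The inequality behind Lemma 4 is hypercontractivity of the erasure channel (Nair & Wang, 2016). The main lower bound combines the reverse Minkowski theorem (Regev & Stephens-Davidowitz, 2024) with an extremal choice of a partition, in the spirit of entropy proofs of regularity lemmas (Tao, 2006).

**Outline.** Sect. 2 presents the embedding and proves its guarantee. The lower bounds are in Sect. 3, and Sect. 4 discusses what remains open. All logarithms are natural.

## 2. Universal Linear Embeddings

Sect. 2.1 describes the construction and Sect. 2.2 explains it. We analyze the binary space in Sect. 2.3 and pass to the box in Sect. 2.4.

### 2.1. The Split-and-Fork Algorithm

A *design* is obtained from the symbol $\mathrm{leaf}$ by repeatedly applying two operations, $\mathrm{split}$ and $\mathrm{fork}$. The leaf has dimension one, and each operation doubles the dimension. A design of dimension $d$ defines a random vector in $\{-1,0,1\}^d$ through Algorithm 1. It also defines a norm on $\mathbb R^d$ by

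$$\|y\|_{\mathrm{leaf}}=|y|,\qquad \|(y_1,y_2)\|_{\mathrm{split}(T)}=\max(\|y_1\|_T,\|y_2\|_T),\qquad \|(y_1,y_2)\|_{\mathrm{fork}(T)}=\|y_1\|_T+\|y_2\|_T .$$

The search domain $\mathcal Y$ is the unit ball of this norm, a Hanner polytope (Hanner, 1956). Its vertex set $V$ is $\{-1,1\}$ for the leaf. A split replaces $V$ by $V\times V$, and a fork replaces it by $(V\times\{0\})\cup(\{0\}\times V)$.

**Algorithm 1** Column(T)

```
if T = leaf:      return a uniformly random sign.
if T = split(T0): let c = Column(T0);
                  return (c, 0) or (0, c), each with probability 1/2.
if T = fork(T0):  return (Column(T0), Column(T0)), using independent calls.
```

**Algorithm 2** BO in the embedding

```
Input: objective f in D variables; design T.
for i = 1 to D, using independent calls throughout:
    binary space: set column i of S to Column(T).
    box:          set column i of S to the sum of 2^(-t) Column(T) over t = 1, 2, ...
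Maximize f(S'y) by any BO method, over y in V (binary space) or y in Y (box).
```

By induction, $c'v\in\{-1,1\}$ for every output $c$ of Algorithm 1 and every $v\in V$. Hence $S'V\subseteq\{-1,1\}^D$ in the binary version, and $S'\mathcal Y\subseteq\mathcal X$ in both versions. A design without forks gives, in the binary version, the count-sketch with fully independent hash values.

### 2.2. Motivation for the Construction

**Definition 1** (universal embedding). *Consider $\mathcal X$ or $\{-1,1\}^D$ with its uniform probability measure. A random affine map $\varphi$ from $\mathcal Y\subseteq\mathbb R^d$ to $\mathbb R^D$ is $(L,\delta)$-universal for this space if every Borel subset $A$ of measure at least $e^{-L}$ satisfies $\Pr[\varphi(\mathcal Y)\cap A=\emptyset]\le\delta$.*

The requirement that $\varphi$ be affine is essential. A family of $e^L/\delta$ pairwise independent points meets $A$ by Chebyshev's inequality, but it retains none of the structure of $f$. An affine map preserves concavity, polynomial degree, and the stationarity of a Gaussian process prior.

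The embeddings in use are not universal for the box.

- The coordinates of a point in a count-sketch embedding take at most $d$ absolute values. For $D>d$, it therefore misses the set where $|x_1|,\dots,|x_{d+1}|$ are pairwise at least $\eta$ apart. The volume of this set tends to one as $\eta\to0$.
- For a Gaussian matrix $G$ with fixed $d$ and $D\to\infty$, we have $\|Gy\|_\infty/\|y\|_2\to\infty$ and $\|Gy\|_2^2\le2D\|y\|_2^2$ uniformly in $y$, with high probability. All feasible points then satisfy $\|x\|_2^2=o(D)$, whereas most of the box has $\|x\|_2^2\ge D/4$.

Hashing the binary digits of the coordinates repairs the first defect. The remaining obstacle is collisions. Two coordinates in the same bucket have a fixed relative sign, so prescribing $k$ signs requires about $k^2$ buckets. A fork lets the optimizer choose between two independent hashings of the same bucket. For example, one outcome of $\mathrm{split}(\mathrm{fork}(\mathrm{leaf}))$ is

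$$S'y=(y_1+y_2,\ y_1-y_2,\ y_3-y_4),\qquad |y_1|+|y_2|\le1,\quad |y_3|+|y_4|\le1 .$$

The first two coordinates share a bucket and still take all four sign patterns. The main task is to show that this mechanism works for arbitrary sets, which need not have any distinguished coordinates.

### 2.3. Theoretical Guarantee for the Embedding

We write $\mu(A)$ for the density of a subset of a binary cube. A design is *$(L,\delta)$-hitting* if $\Pr[S'V\cap A=\emptyset]\le\delta$ for every finite index set $I$ and every $A\subseteq\{-1,1\}^I$ with $\mu(A)\ge e^{-L}$. Here $S$ has one independent output of Algorithm 1 as its column for each $i\in I$.

**Theorem 2.** *For all $L\ge2$ and $0<\delta\le1/2$ there is an $(L,\delta)$-hitting design of dimension $O(L\log(L/\delta))$ with $O(\log(L/\delta))$ non-zero entries per column.*

The proof starts from a count-sketch of constant size. We then show that a fork squares $\delta$ and that a split almost doubles $L$.

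**Lemma 3.** *A design without forks of dimension $d\ge25L^2$ is $(L,1/2)$-hitting.*

*Proof.* Let $\mu=\mu(A)$, and let $Z$ be the fraction of $y\in\{-1,1\}^d$ with $S'y\in A$. Then $\mathbb EZ=\mu$. For fixed $y,\tilde y$, the points $S'y$ and $S'\tilde y$ are uniform and $\rho$-correlated, where $\rho=y'\tilde y/d$. By the small-set expansion theorem (O'Donnell, 2014, Sect. 9.5), both lie in $A$ with probability at most $\mu^{2/(1+|\rho|)}\le\mu^2e^{2L|\rho|}$. Averaging over $y,\tilde y$ and applying Jensen's inequality gives

$$\frac{\mathbb EZ^2}{\mu^2}\le\left(\mathbb Ee^{\sqrt d|\rho|}\right)^{2L/\sqrt d}\le(2\sqrt e)^{2/5}<2 .$$

Thus $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2>1/2$. □

For $R\subseteq I$, let $a_R(x)$ be the density of $A$ among the points that agree with $x$ on $R$. The next lemma says that a random half of the coordinates rarely carries much more than half of the information about $A$.

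**Lemma 4.** *Let $\mu=\mu(A)\ge e^{-L}$ and $0<\lambda\le L/2$. Draw $R\subseteq I$ and $x\in A$ uniformly and independently. Then*

$$\Pr\left[a_R(x)>\mu e^{L/2+\lambda}\right]\le e^{-\lambda^2/L}.$$

*Proof.* Set $\theta=2\lambda/L$, $q=1+\theta$ and $r=1+\theta/2$. We claim that for every $g\ge0$, with $z$ uniform on the cube,

$$\mathbb E_R\,\mathbb E_z\big(\mathbb E[g\mid z_R]\big)^q\le(\mathbb Eg^r)^{q/r}.\tag{1}$$

Since $r\le q$, this inequality tensorizes by Minkowski's integral inequality. It thus suffices to treat one coordinate, with $g(z)=1+bz$ and $|b|\le1$. For $p\in[1,2]$ the binomial series gives

$$\mathbb Eg^p-1=p(p-1)\sum_{j\ge1}\frac{b^{2j}}{(2j)!}\prod_{i=2}^{2j-1}(i-p).$$

We have $q-1=2(r-1)$ and $0\le i-q\le i-r$. Comparing the series term by term and using Bernoulli's inequality yields

$$1+\tfrac12(\mathbb Eg^q-1)\le1+\tfrac qr(\mathbb Eg^r-1)\le(\mathbb Eg^r)^{q/r},$$

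which is (1). Now take $g=1_A$. Since $q\le r^2$,

$$\mathbb E_{R,x}\left(\frac{a_R(x)}{\mu}\right)^\theta=\mu^{-q}\,\mathbb E_{R,z}\,a_R(z)^q\le\mu^{-q(r-1)/r}\le e^{L\theta/2+L\theta^2/4}.$$

Markov's inequality bounds the probability by $e^{L\theta^2/4-\theta\lambda}=e^{-\lambda^2/L}$. □

**Lemma 5.** *Let $T$ be $(\ell,\delta)$-hitting.*

1. *The design $\mathrm{fork}(T)$ is $(\ell,\delta^2)$-hitting.*
2. *If $0<\lambda\le L/2$ and $L/2+\lambda+5\le\ell$, then $\mathrm{split}(T)$ is $(L,\ 5\delta+4e^{-\lambda^2/L})$-hitting.*

*Proof.* After a fork, $S'V$ is the union of two independent copies of the corresponding set for $T$. This proves the first part.

For the second part, let $R$ be the set of indices that the split sends to its first half. Given $R$, we have $S'V=M_1\times M_2$, where $M_1$ and $M_2$ are generated independently by $T$ on $R$ and on $I\setminus R$. Let $\mu=\mu(A)\ge e^{-L}$ and define

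$$w=\mu e^{L/2+\lambda},\qquad A_0=\{x\in A:\ a_R(x)\le w,\ a_{I\setminus R}(x)\le w\},\qquad\mu_0=\mu(A_0).$$

By Lemma 4 and Markov's inequality, $\mu_0\ge\mu/2$ except with probability $4e^{-\lambda^2/L}$. Fix an $R$ with $\mu_0\ge\mu/2$. View $A_0$ as a zero-one matrix with rows $\xi\in\{-1,1\}^R$ and columns $z\in\{-1,1\}^{I\setminus R}$. Every row and every column has density at most $w$.

A single column may be too sparse for $M_1$ to meet, so we use a random union of columns. Let $K=\lceil16w/\mu_0\rceil$. From $w\ge\mu_0$ and $w^2\ge\mu_0$ we get $K\le17w/\mu_0$ and $Kw\ge16$. Draw $z_1,\dots,z_K$ uniformly and independently, and set

$$N(\xi)=\#\{j:(\xi,z_j)\in A_0\},\qquad U=\{\xi:N(\xi)>0\}.$$

The average $\mathbb E_\xi N$ has mean $K\mu_0$ and variance at most $Kw\mu_0$. By Chebyshev's inequality, it is at least $K\mu_0/2$ with probability at least $3/4$. The average $\mathbb E_\xi N^2$ has mean at most $K\mu_0+K^2w\mu_0\le\frac{17}{16}K^2w\mu_0$. Hence it is at most $\frac{17}4K^2w\mu_0$ with probability at least $3/4$. So with probability at least $1/2$, the Cauchy–Schwarz inequality gives

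$$\mu(U)\ge\frac{(\mathbb E_\xi N)^2}{\mathbb E_\xi N^2}\ge\frac{\mu_0}{17w}\ge e^{-\ell}.\tag{2}$$

Let $P$ be the set of $z$ such that $(\xi,z)\in A_0$ for some $\xi\in M_1$. Then $M_1$ meets $U$ exactly when some $z_j$ lies in $P$. Consider the event that $\mu(U)\ge e^{-\ell}$ and $M_1\cap U=\emptyset$. Its probability is at most $\delta$, because $U$ is independent of $M_1$. On the other hand, given any $M_1$ with $\mu(P)<1/(4K)$, its probability is at least $1/2-1/4$ by (2). Therefore, except with probability $4\delta$,

$$\mu(P)\ge\frac1{4K}\ge\frac{e^{-L/2-\lambda}}{136}\ge e^{-\ell}.$$

In that case $M_2$ meets $P$ except with probability $\delta$, and then $M_1\times M_2$ meets $A$. □

*Proof of Theorem 2.* For $j\ge16$ let $L_j=2^j+16\cdot2^{3j/4}$ and $\lambda_j=2\cdot2^{3j/4}$. Since $8\cdot2^{3/4}<13.5$ and $L_{j+1}\le2^{j+2}$, we have

$$L_{j+1}/2+\lambda_j+5\le L_j,\qquad\lambda_j\le L_{j+1}/2,\qquad\lambda_j^2/L_{j+1}\ge2^{j/2}.$$

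Say that a design has *type $(j,u)$* if it is $(L_j,e^{-u})$-hitting. By Lemma 5, a fork turns type $(j,u)$ into type $(j,2u)$. A split turns it into type $(j+1,u-3)$, provided that $u\le2^{j/2}$.

Lemma 3 followed by six forks gives a design of type $(16,32)$ and of constant dimension. Let $J$ be the least multiple of four with $J\ge16$ and $2^J\ge L$. Let $m$ be the least integer with $8\cdot2^m\ge\log(1/\delta)+3J$. We perform $m$ rounds. Each consists of four splits and then one fork, and the splits are omitted once $j=J$.

Put $u_i=24+8\cdot2^i$. Then $u_0=32$, $u_{i+1}=2(u_i-12)$ and $u_i\le2^{(16+4i)/2}$. By induction, the type after $i$ rounds is $(\min(16+4i,J),u_i)$. After round $m$ we split until $j=J$. The result has type $(J,u)$ with $u\ge u_m-3J\ge\log(1/\delta)$, so it is $(L,\delta)$-hitting.

We have applied $J-16$ splits and $m$ forks to the initial design. The dimension is therefore $O(2^J2^m)=O(L\log(L/\delta))$. Only forks increase the number of non-zero entries, which is $O(2^m)$ per column. □

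### 2.4. Extension to the Continuous Box

Binary expansion is a linear map that sends uniform digits to uniform numbers. This carries Theorem 2 over to the box.

**Theorem 6.** *Let $L\ge2$ and $0<\delta\le1/2$. There is a design of dimension $d=O(L\log(L/\delta))$ for which the box version of Algorithm 2 is $(L,\delta)$-universal for $[-1,1]^D$, for every $D$.*

*Proof.* Take an $(L+1,\delta)$-hitting design. By inner regularity it suffices to consider a compact set $A$ of volume at least $e^{-L-1}$. Column $i$ of $S$ is $\sum_t2^{-t}c_{i,t}$ with independent outputs $c_{i,t}$ of Algorithm 1. For $v\in V$, the signs $c_{i,t}'v$ are thus the binary digits of $S'v$.

Fix $b\ge1$. The first $b$ digits of all coordinates specify a closed dyadic cell of side $2^{1-b}$. The cells that meet $A$ form a subset of $\{-1,1\}^{[D]\times[b]}$ of density at least $e^{-L-1}$. Hence, with probability at least $1-\delta$, the $\ell_\infty$ distance between $S'V$ and $A$ is at most $2^{1-b}$. These events decrease as $b$ grows, so the distance is zero with probability at least $1-\delta$. As $V$ is finite and $A$ is closed, the two sets then intersect. □

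**Corollary 7.** *Let $f:\mathcal X\to\mathbb R$ be Borel, and suppose that $\{f\ge\tau\}$ has relative volume at least $e^{-L}$. With probability at least $1-\delta$, some $y\in\mathcal Y$ satisfies $f(S'y)\ge\tau$. If $f$ is a polynomial of degree $p$, such a point can then be identified from $\binom{d+p}{p}$ noise-free evaluations, whatever the value of $D$.*

*Proof.* The first claim is Theorem 6. For the second, $f(S'y)$ is a polynomial of degree at most $p$ in $d$ variables. It is determined by its values at $\binom{d+p}p$ suitable points of the full-dimensional set $\mathcal Y$, and it can then be maximized without further evaluations. □

For example, $O(L^2\log^2L)$ evaluations of an arbitrary quadratic on the box reach a quantile for which random search needs about $e^L$. Low effective dimension is one way for $L$ to be small. If $f$ depends on $d_e$ coordinates and is 1-Lipschitz in $\ell_\infty$, then its $\varepsilon$-optimal set has $L\le d_e\log(2/\varepsilon)$ for $\varepsilon\le1$.

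Keeping only $b$ digits in Algorithm 2 preserves feasibility and moves each coordinate by at most $2^{-b}$. The product $S'y$ then takes $O(Db\log(L/\delta))$ operations.

## 3. Lower Bounds

The bounds in this section apply to affine embeddings, however they are constructed.

**The Box.** Let $k=\lfloor L/\log2\rfloor\le D$. The signs of the first $k$ coordinates define $2^k$ open orthants, each occupying a fraction at least $e^{-L}$ of $\mathcal X$. An affine subspace of dimension $d$ meets at most $\sum_{j\le d}\binom kj$ of them. An $(L,1/2)$-universal embedding meets at least half of them on average, so $d\ge(k-1)/2$. For constant $\delta$, Theorem 6 is thus optimal up to a factor $O(\log L)$.

**Cubes as Search Domains.** A *literal* is a pair $(i,\epsilon)\in[D]\times\{-1,1\}$. A point $x$ satisfies it if $x_i=\epsilon$, and its opposite is $(i,-\epsilon)$.

**Theorem 8.** *Let $L\ge2$ and $D\ge CL^2$ for a large absolute constant $C$. Let $\varphi$ be an $(L,1/2)$-universal embedding that always maps $\mathcal Y=[-1,1]^d$ into $\mathcal X$. Then $d=\Omega(L^2)$ for the binary space and $d=\Omega(L^2/\log^2L)$ for the box.*

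*Proof.* We may assume $d\le L^2$. Write $\varphi(y)_i=a_i'\bar y$ with $\bar y=(1,y)$. Feasibility means $\|a_i\|_1\le1$. Let $h(i)$ index an entry of $a_i$ of largest magnitude, let $\sigma(i)\in\{-1,1\}$ be its sign, and put $\eta=1/(2d+2)$. If $\epsilon\varphi(y)_i>1-\eta$, then $\|a_i\|_1>1/2$. The largest entry then has magnitude at least $\eta$, which forces $\epsilon\sigma(i)\bar y_{h(i)}>0$.

Draw two groups of $g=\lceil2\sqrt{d+1}\rceil+1$ independent uniform literals. Let $A$ be the set of points with $\epsilon x_i>1-\eta$ for all of them. By the birthday bound, each group contains two literals with the same value of $h$ with probability at least $1-e^{-2}$. Their sign requirements conflict with probability $1/2$. Hence every fixed $\varphi$ meets $A$ with probability less than $1/3$.

With probability at least $0.9$, no two of the literals are opposite. Then $A$ has measure at least $2^{-2g}$ in the binary space and at least $(\eta/2)^{2g}$ in the box. If this bound were at least $e^{-L}$, universality would give a probability of at least $0.45$. Thus $L=O(\sqrt{d+1})$ in the first case and $L=O(\sqrt{d+1}\log(d+2))$ in the second. □

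Together with Lemma 3, this shows that the count-sketch is optimal up to a constant factor on the binary space, as long as the domain is a cube.

**The Binary Space.** We now show that the logarithmic factor in Theorem 2 is nearly necessary for every domain. We use the following result.

**Theorem 9** (Regev & Stephens-Davidowitz, 2024). *There is an absolute constant $C_0\ge2$ with the following property. Let $\Lambda$ be a Euclidean lattice of rank $r$ in which every sublattice of rank $j$ has determinant at least $\Delta^j$, for all $j$. Then for $t\ge C_0\log(2r)$,*

$$\sum_{v\in\Lambda}\exp\left(-\pi t^2\|v\|^2/\Delta^2\right)\le3/2.$$

**Theorem 10.** *Let $L$ exceed an absolute constant, let $0<\delta\le1/2$, and let $D\ge2L^2/\delta$. Every $(L,\delta)$-universal embedding for $\{-1,1\}^D$ has dimension*

$$d=\Omega\left(\frac{L\log(L/\delta)}{\log\log(L/\delta)}\right).$$

*Proof.* We find a statistic of random literals that reveals $\Omega(\log(L/\delta))$ nats about each literal, while these amounts sum to only $O(d\log\log d)$.

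*Step 1: few literals are forced.* Let $k=\lfloor L/\log4\rfloor$. Among $2k$ independent uniform literals, two are opposite with probability at most $k^2/D\le\delta/2$. Otherwise the points satisfying all of them have density at least $e^{-L}$. By averaging, there is a fixed affine subspace $E$ of dimension at most $d$ such that some point of $B=E\cap\{-1,1\}^D$ satisfies all $2k$ literals with probability at least $1-3\delta/2$.

Call a tuple of literals *satisfiable* if a point of $B$ satisfies all of them. Let $p_n$ be the probability of this for $n$ random literals. For some $n\in[k,2k)$ we have $p_n\ge1/4$ and $p_n-p_{n+1}\le3\delta/(2k)$. Fix this $n$, and let $U=(u_1,\dots,u_n)$ be a random tuple.

A literal is *forced* by $U$ if every $x\in B$ that satisfies $U$ also satisfies it. Let $\zeta(U)$ be the fraction of forced literals. Adding a literal to a satisfiable tuple destroys satisfiability exactly when its opposite is forced. Therefore $\mathbb E[\zeta(U)1_{\{U\text{ satisfiable}\}}]=p_n-p_{n+1}$, and Markov's inequality gives

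$$\Pr[\,U\text{ is satisfiable and }\zeta(U)\le12\delta/k\,]\ge1/8.\tag{3}$$

*Step 2: an extremal partition.* For $x\in B$ let $N_x(U)$ be the number of literals of $U$ that $x$ violates. This is affine in $x$, so the functions $N_x$ span a space of dimension at most $d+1$. For a set $C$ of tuples, let $r(C)$ be the dimension of the span of their restrictions to $C$, modulo constants.

Set $t=C_0\log(2d+2)$ and $\kappa=16+\log t$. Consider the finitely many partitions of all $n$-tuples into cells that are invariant under reordering. Write $M$ for the cell containing $U$, and choose the partition that minimizes

$$H(M)-\tfrac n2I(u_1;M)+\kappa\,\mathbb E\,r(M).$$

Here $H$ is entropy and $I$ is mutual information. Independence and symmetry give $nI(u_1;M)\le H(M)$. Comparing with the trivial partition, we obtain

$$\tfrac n2I(u_1;M)\le\kappa(d+1).\tag{4}$$

Fix a cell $C$. In Steps 3–5, all probabilities and entropies are conditioned on $U\in C$. Any symmetric function $W$ of $U$ divides $C$ into subcells $C_w=\{W=w\}$. Minimality and the chain rule imply

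$$H(W)\ge\tfrac n2I(u_1;W)+\kappa\,\mathbb E\,[r(C)-r(C_W)].\tag{5}$$

Call $U\in C$ *exceptional* if $N_x(U)=0$ for some $x\in B$ such that $N_x$ is not constant on $C$. We show that this has probability at most $1/16$. We may assume $r(C)\ge1$, since otherwise no tuple is exceptional.

*Step 3: determinants are large.* Let $\Lambda$ be the group generated by the functions $N_x|_C$ modulo constants, with the variance as squared norm. These functions are integer-valued on a finite set, so $\Lambda$ is a lattice of rank $r(C)$. Let $\Delta$ be the minimum of $\det(\Lambda_1)^{1/\operatorname{rank}\Lambda_1}$ over non-zero sublattices $\Lambda_1$.

Take a minimizing sublattice, of rank $j$. Let $W\in\mathbb Z^j$ list the values at $U$ of integer-valued representatives of a basis. Its covariance matrix $Q$ has $\sqrt{\det Q}=\Delta^j$. These $j$ functions are constant on each subcell, so (5) gives $H(W)\ge\kappa j$.

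For an upper bound we use Gibbs' inequality,

$$H(W)\le\mathbb E\psi(W)+\log\sum_we^{-\psi(w)},\tag{6}$$

with $\psi(w)=\pi s^{-2}(w-\mathbb EW)'Q^{-1}(w-\mathbb EW)$ and $s=\max(1,t/\Delta)$. By Poisson summation and Theorem 9,

$$\sum_{w\in\mathbb Z^j}e^{-\psi(w)}\le(s\Delta)^j\sum_{a\in\mathbb Z^j}e^{-\pi s^2a'Qa}\le\tfrac32(s\Delta)^j.$$

Since $\mathbb E\psi(W)\le\pi j$, we get $\kappa\le4+\log\max(\Delta,t)$. Hence $\Delta\ge e^{12}t$.

*Step 4: variances are small.* Fix $x\in B$, and let $m=\mathbb EN_x$ and $z>0$. Suppose that the event $N_x\ge m+z$ has probability $\alpha>0$, and let $W$ be its indicator. Then $H(W)\le\alpha\log(e/\alpha)$.

By symmetry, $x$ violates $u_1$ with probability $m/n$, and with probability at least $(m+z)/n$ given $W=1$. The relative entropy of a Bernoulli law with mean $a$ from one with mean $p$ is at least $(a-p)^2/(2\max(a,p))$. Thus

$$I(u_1;W)\ge\frac{\alpha z^2}{2n(m+z)}.$$

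Now (5) yields $\alpha\le\exp(1-z^2/(4(m+z)))$. The same argument applies to the event $N_x\le m-z$. Integrating both tails gives

$$\operatorname{Var}N_x\le2e(8m+128)\le700(m+1).\tag{7}$$

*Step 5: exceptional tuples are rare.* For an exceptional $U$, let $W(U)$ be the function $N_x|_C$, where $x$ is the first witness in a fixed ordering of $B$. For other $U$, let $W(U)$ be the zero function. Every value $w$ of $W$ is a function with minimum zero, so distinct values represent distinct points of $\Lambda$. Write $m(w)$ for the mean of the function $w$.

Let $w=N_x|_C$ be a non-zero value. It vanishes on $C_w$, so $r(C_w)\le r(C)-1$. Moreover, given $W=w$, the literal $u_1$ avoids the set of literals violated by $x$, which has probability $m(w)/n$ given $C$. Hence $I(u_1;W)\ge\mathbb E\,m(W)/n$, and (5) gives

$$H(W)\ge\tfrac12\mathbb E\,m(W)+\kappa\Pr[W\ne0].$$

Conversely, apply (6) with $\psi(w)=\pi t^2\|w\|^2/\Delta^2$. By Theorem 9, Step 3 and (7),

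$$H(W)\le700\pi e^{-24}\,(\mathbb E\,m(W)+1)+\log\tfrac32\le\tfrac12\mathbb E\,m(W)+1.$$

It follows that $\Pr[W\ne0]\le1/\kappa\le1/16$.

*Step 6: conclusion.* We return to unconditional probabilities. By (3) and Step 5, with probability at least $1/16$ the tuple $U$ is satisfiable, is not exceptional, and has $\zeta(U)\le12\delta/k$. For such a $U$, every $x\in B$ that satisfies $U$ has $N_x\equiv0$ on the cell of $U$. Every literal occurring in that cell is therefore forced by $U$.

Given this cell, $u_1$ is confined to a fraction at most $12\delta/k$ of all literals. Hence $I(u_1;M)\ge\frac1{16}\log(k/(12\delta))$, and (4) implies

$$(d+1)\big(16+\log(C_0\log(2d+2))\big)\ge\frac k{32}\log\frac k{12\delta}.$$

If $d\le L\log(L/\delta)$, the second factor on the left is $O(\log\log(L/\delta))$, and the claim follows. Otherwise there is nothing to prove. □

## 4. Conclusion

A linear embedding does not need an active subspace in order to contain good points. A dimension nearly linear in the logarithm of their inverse volume suffices, independently of $D$ and without leaving the box. Reaching this bound requires a search domain other than the cube.

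The results describe what an embedding contains. Finding a good point in it with few evaluations still requires structure in $f$, as in Corollary 7. The constants in Theorem 2 are large, the hash values are assumed fully independent, and we make no empirical claims. Two gaps remain: a doubly logarithmic factor on the binary space, and a factor $\log L$ on the box at constant $\delta$. The proof of Theorem 10 relies on integrality, so dimension $O(L)$ may be attainable on the box.
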